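\documentclass[10pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm,booktabs,fullpage,natbib,hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\DeclareMathOperator{\tr}{tr}
\newcommand{\T}{^\intercal}
\newcommand{\M}{\mathcal{M}}
\newcommand{\one}{\mathbf{1}}

\title{How many covariates does it take to value a dataset?\\ A $K/\log^2K$ threshold under random distribution shift}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An analyst who holds data from $K$ sources would like to know what one more source is worth before paying for its outcomes. Under random distribution shift, the Data Usefulness Coefficient (DUC) of Zhang and Rothenh\"ausler answers this from the means of $L$ covariates, provided $L>K$. How many covariates are really needed? When shifts are comparable to sampling error and otherwise arbitrary, we prove that the DUC can be estimated consistently if and only if $L\gg K/\log^2K$. Above this threshold an explicit estimator finds a nearly best candidate, even where no method can learn how to weight the sources. Far below it, no rule beats a coin toss in choosing between a candidate that removes almost all excess risk and one that removes almost none. We determine the minimax error up to constants in its exponent, with no assumption of sparsity, low rank or bounded condition number.
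\end{abstract}

\section{Introduction}

Picture a hospital network that trains a prediction model for one target population on records from hundreds of sites. A new site offers its data. Before buying, the network sees only a table with a few dozen covariate means per site. The new records are useful to the extent that they add something to the best combination of those already held. Can so short a table reveal this?

\citet{ZR25} show that, under random distribution shift, the fraction of excess risk removed by the new source is a squared partial correlation, the DUC. They estimate it by a regression in which covariates act as observations and sources act as regressors. With more sources than covariates, this regression fits perfectly and the estimate is undefined. They note this limitation and suggest regularization. We ask the prior question of whether the table contains the answer at all.

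Two heuristics suggest that it does not. The DUC depends on about $K$ optimal source weights, which cannot be learned from $o(K)$ equations. The sources may also have a hidden combination whose shifts nearly cancel, which would make any new source redundant. However, sampling errors of different sources are independent and their sizes are known, which limits how good a hidden combination can be. We show that this reduces the number of covariates needed by a factor of exactly order $\log^2K$.

\paragraph{Our contribution.} Let $B$ bound the average factor by which shift inflates the variance of a source's sample means.
\begin{itemize}
\item \textbf{A threshold}: For $L<K/4$, the minimax error for the DUC is $\exp\{-\Theta(\sqrt{L/(BK)}\,\log L)\}$, up to constant factors. For fixed $B$, consistency is possible exactly when $L\log^2K/K\to\infty$.
\item \textbf{Consequences for prioritization}: The same threshold separates nearly optimal selection from guessing. Learning the source weights needs order $K$ covariates, so the value of a dataset can be known before one knows how to use it.
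\item \textbf{An adaptive estimator}: The upper bound is attained by a signed combination of $O(\log L)$ ridge fits. It does not use $B$ and comes with a computable error bar.
\end{itemize}

\paragraph{Paper outline.} Section~\ref{sec:setting} states the estimation problem and Section~\ref{sec:related} reviews earlier work. Section~\ref{sec:main} gives the threshold and its consequences. Section~\ref{sec:est} constructs the estimator, and Section~\ref{sec:disc} describes what remains open. All proofs are in the appendices.

\paragraph{Why we bound only the average size of the shifts.} High-dimensional theory often assumes a well-conditioned covariance matrix. That assumption fails in the simplest random shift models, because a shift of the target enters every source--target difference and creates an eigenvalue of order $K$. Our bound $B$ restricts only the trace. It expresses the premise of \citet{ZR25} that shift and sampling error are comparable, and it leaves the dependence between sources free.

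\section{Setting}\label{sec:setting}

What does a table of covariate means tell the analyst? In the random shift model, a base distribution is cut into $m$ equally likely regions. Distribution $P_k$ multiplies the mass of each region by a positive weight $W^{(k)}$ of mean one and is then renormalized. The weight vectors are i.i.d.\ across regions and may be dependent across $k$. The target is $P_1$, the existing datasets come from $P_1,\dots,P_K$, and the candidate is $P_{K+1}$. The sample sizes satisfy $m/n_k\to c_k\in(0,\infty)$.

As in \citet{ZR25}, the covariates $X_1,\dots,X_L$ are uncorrelated with unit variance under the base distribution, and their target means are known. Standardize the table as
\[
Z_{\ell k}=\sqrt{n_k}\,\big(\hat E_k[X_\ell]-E_1[X_\ell]\big),\qquad \ell\le L,\quad k\le K+1 .
\]
By their distributional CLT (Lemma 1 and the proof of Proposition 1 there), as $m\to\infty$ the rows of $Z$ become
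\begin{equation}\label{eq:model}
Z_1,\dots,Z_L\overset{\text{i.i.d.}}{\sim}\mathcal N(0,\Omega),\qquad \Omega=I+\Gamma,\qquad
\Gamma_{kk'}=\frac{\mathrm{Cov}(W^{(k)}-W^{(1)},\,W^{(k')}-W^{(1)})}{\sqrt{c_kc_{k'}}}.
\end{equation}
Each row is the sum of a \emph{shift part} $\mathcal N(0,\Gamma)$ and independent sampling noise $\mathcal N(0,I)$. Like them, we let $m\to\infty$ first and work in the experiment \eqref{eq:model}.

Let $v=(\sqrt{n_k})_k$, and let $\Omega_{[k]}$ and $v_{[k]}$ denote restrictions to the first $k$ sources. The \emph{effective sample size} of these sources is
\[
N_k=v_{[k]}\T\Omega_{[k]}^{-1}v_{[k]} .
\]
Its reciprocal is the smallest mean squared error of a combination of their sample means with weights summing to one. The excess risk of optimally weighted empirical risk minimization is proportional to $1/N_k$, and the DUC \citep[Theorem 1 and its proof]{ZR25} equals
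\begin{equation}\label{eq:duc}
\rho^2=1-N_K/N_{K+1}.
\end{equation}
Only ratios of sample sizes enter \eqref{eq:duc}, so we allow the $n_k$ to be any known positive numbers.

Call $\Omega_{kk}$ the \emph{design effect} of source $k$. Let $\mathcal C(K,B)$ be the set of pairs $(n,\Gamma)$ with $\Gamma$ positive semidefinite, $\Gamma_{11}=0$ and $\tr\Omega\le B(K+1)$. We study
\[
\M(K,L,B)=\inf_{\hat\rho^2}\ \sup_{(n,\Gamma)\in\mathcal C(K,B)}E\,|\hat\rho^2-\rho^2|,
\]
where $\hat\rho^2$ ranges over all functions of $(Z,n)$. The constant guess $1/2$ shows that $\M\le1/2$.

\begin{remark}[Every member of the class is a random shift model]
Given $(n,\Gamma)$, take $c_k=\delta/n_k$ and $W^{(k)}=1+\sqrt{c_k}\,(\Gamma^{1/2}\xi)_k$, where $\xi$ is a vector of independent random signs. For small $\delta$ the weights exceed $1/2$, $W^{(1)}=1$, and \eqref{eq:model} holds. By continuous mapping, our bounds carry over to the limit $m\to\infty$ of the original model for rules that are almost everywhere continuous in $Z$. The estimator of Section~\ref{sec:est} is such a rule.
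\end{remark}

\paragraph{Notation.} The letters $c,C,L_0$ denote positive absolute constants, which may change between occurrences. We write $|\cdot|$ for the Euclidean or Frobenius norm, $\|\cdot\|$ for the operator norm, and $A+z$ for $A+zI$. Table~\ref{tab:notation} lists the main symbols.

\begin{table}[h]
\centering
\caption{Main symbols.}\label{tab:notation}
\begin{tabular}{@{}ll@{}}
\toprule
\textbf{Symbol}&\textbf{Meaning}\\\midrule
$K$, $L$&Numbers of existing sources and of covariates\\
$\Omega=I+\Gamma$&Covariance of standardized covariate means\\
$N_k$, $\rho^2$&Effective sample size and DUC\\
$B$&Bound on the average design effect\\
$\tau=BK/L$, $\ \tau_\Omega=\tr\Omega/L$&Difficulty of the class and of one instance\\
\bottomrule
\end{tabular}
\end{table}

\section{Related work}\label{sec:related}

Our question comes from the random shift literature. The closest mathematical results concern residual variance in high-dimensional regression.

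\paragraph{Random distribution shift and source selection.} The model is due to \citet{JR22}. \citet{JR24} extend it to several sources and give tests for the weights with $L-K+1$ degrees of freedom. Recent work uses it for prediction from summaries \citep{ZR26} and combines it with systematic shift \citep{JinR26}. In other models, \citet{HSK26} study data collection under a budget, and \citet{KCSM26} predict the benefit of private external data. We know of no earlier guarantee or lower bound for the DUC with $K>L$.

\paragraph{Estimating fit without fitting.} Up to known scaling, $1/N_K$ is the residual variance in a regression with $K-1$ regressors and $L$ observations. Such variances can be estimated without the coefficients when the design covariance is known \citep{Dicker14}. When it is unknown, \citet{VG18} rule out consistency if the dimension exceeds the sample size by a polynomial factor.

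The closest work is \citet{KV18}, building on \citet{KV17}. They discovered that a sublinear sample can suffice with unknown covariance, by combining unbiased estimates of spectral moments with polynomial approximation. For bounded spectra and fixed additive accuracy, they obtain sample sizes of the form $K^{1-\delta}$ and lower bounds of the same form. Those results do not settle our problem. Here $\|\Omega\|$ can be of order $K$, and the ratio \eqref{eq:duc} calls for relative accuracy. Locating a logarithmic threshold also requires approximations of degree $d\asymp\log L$ in both bounds, whereas their variance bounds contain factors $d^{O(d)}$.

\paragraph{Techniques.} The ridge identity behind Lemma~\ref{lem:ridge} is a known deterministic equivalent \citep{RM11,KY17,CM24}. We include a short proof of the form we need. Lemma~\ref{lem:extra} uses the classical Chebyshev--Markov rational functions \citep{BE95}, and the balance between degree and noise is familiar from stable extrapolation \citep{DT19}. Priors with matching moments come from nonsmooth functional estimation \citep{LNS99,CL11,WY19}, and the likelihood ratio for one uniformly oriented spike was studied by \citet{OMH13}. Our lower bound joins these two ideas by exchanging eigenvalues one at a time, so that a single block of noise hides every exchange.

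\section{The number of covariates needed to measure data usefulness}\label{sec:main}

Our main result shows that the difficulty of the problem is governed by $(\log L)/\sqrt\tau$.

\begin{theorem}[Minimax error for the data usefulness coefficient]\label{thm:main}
Let $B\ge2$, $L_0\le L<K/4$ and $\tau=BK/L$. Then
\[
c\,L^{-C/\sqrt\tau}\ \le\ \M(K,L,B)\ \le\ C\,L^{-c/\sqrt\tau}.
\]
Moreover, $\M\to1/2$ along any such sequence with $L\to\infty$ and $\tau/\log^2L\to\infty$.

The lower bounds hold even if the existing sources have equal sample sizes, every design effect is at most $B$, the candidate is a fresh sample from the target, and the analyst also observes the shift parts without sampling noise.
\end{theorem}

\begin{corollary}[Threshold]\label{cor:threshold}
Fix $B\ge2$, let $K\to\infty$, and let $L=L(K)$ be arbitrary. Then
\[
\M(K,L,B)\to0\quad\text{if and only if}\quad \frac{L\log^2K}{K}\to\infty .
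\]
If $L\log^2K/K\to0$, then $\M(K,L,B)\to1/2$.
\end{corollary}

Three facts explain the squared logarithm:
\begin{itemize}
\item The table reveals the regularized quantity $v\T(\Omega+\kappa)^{-1}v$ for $\kappa\gtrsim\tau$, with relative error polynomially small in $L$. We need it at $\kappa=0$.
\item Sampling noise keeps the eigenvalues of $\Omega$ above one. Extrapolating to $\kappa=0$ from $d$ values therefore has relative bias about $e^{-cd/\sqrt\tau}$.
\item Extrapolation multiplies the noise by $e^{Cd}$, so $d$ can be of order $\log L$. The bias vanishes when $\tau\ll\log^2L$.
\end{itemize}

One might hope that ranking candidates is easier than estimating their values. In the worst case it has the same threshold.

\begin{theorem}[Prioritization has the same threshold]\label{thm:rank}
Fix $B\ge2$ and let $K\to\infty$. Suppose each candidate, taken together with the existing sources, belongs to $\mathcal C(K,B)$.
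\begin{enumerate}
\item[(a)] Let $L\log^2K/K\to\infty$, with at most $e^{\sqrt L/4}$ candidates. With probability tending to one, the candidate ranked first by the estimator of Section~\ref{sec:est} has DUC within $o(1)$ of the largest, uniformly over instances.
\item[(b)] Let $L\log^2K/K\to0$. For every selection rule there are instances with two candidates, with DUCs $1-o(1)$ and $o(1)$, on which the rule picks the worse one with probability at least $1/2-o(1)$.
\end{enumerate}
\end{theorem}

Part (a) covers a range in which the optimal weights are out of reach. With $n_1=\dots=n_K=1$, the risk of weights $\beta$ summing to one is proportional to $\beta\T\Omega_{[K]}\beta$.

\begin{proposition}[Learning the weights takes order $K$ covariates]\label{prop:weights}
Fix $B>1$, let $K\to\infty$ with $L=o(K)$, and take $n_k=1$. Any weights $\hat\beta(Z)$ that sum to one satisfy
\[
\sup_{\Gamma:\,(n,\Gamma)\in\mathcal C(K,B)}\frac{E[\hat\beta\T\Omega_{[K]}\hat\beta]}{\min_{\beta\T\one=1}\beta\T\Omega_{[K]}\beta}\ \ge\ \frac{B^2}{2B-1}-o(1).
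\]
\end{proposition}

The limit exceeds one. Thus fitting regularized weights and then evaluating their risk, even exactly, does not estimate $1/N_K$ consistently in this range.

The formula for the DUC places no sign restriction on the weights. The risk theorem of \citet{ZR25} assumes in addition that the best weights for approximating the target and the candidate, $\beta^*$ and $\beta'$, are positive. This assumption can save at most one further logarithm.

\begin{proposition}[Positive weights]\label{prop:positive}
Let $B\ge2$, $L_0\le L<K/4$ and $L\log^3L\le cBK$. The minimax error over those members of $\mathcal C(K,B)$ for which $\beta^*$ and $\beta'$ have positive entries is at least $1/40$.
\end{proposition}

\paragraph{Example 1 (a randomly shifted target).} Let all $W^{(k)}$, including $W^{(1)}$, be independent with variance $\sigma^2$, and let every $c_k$ equal $c_1$. On the non-target sources, $\Gamma=(\sigma^2/c_1)(I+\one\one\T)$. The condition number of $\Omega$ is of order $K$, yet our upper bounds apply with $B=\max(2,1+2\sigma^2/c_1)$.

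\paragraph{Example 2 (five sources per covariate).} If $K=5L$ and $B$ is fixed, the minimax error is $L^{-\Theta(1/\sqrt B)}$. It decays polynomially. For large $B$, no estimator attains the $L^{-1/2}$ rate that \citet{ZR25} obtain for fixed $K$.

\paragraph{Example 3 (negligible sampling noise).} Enlarging every sample while keeping the shifts fixed increases $B$. Once $B\gg\log^2K$, even $L=K/5$ covariates leave a minimax error of $1/2-o(1)$. Larger samples make delicate cancellations between sources worth exploiting, and the table cannot show whether such cancellations exist.

\section{Estimation with more sources than covariates}\label{sec:est}

We estimate $N_K$ and $N_{K+1}$ separately by one procedure. Write $Z$, $\Omega$ and $v$ for the restrictions to the sources in question, and set
\[
F(\kappa)=v\T(\Omega+\kappa)^{-1}v,\qquad N=F(0).
\]
Let $S=Z\T Z/L$. For a ridge penalty $z>0$, define
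\begin{equation}\label{eq:ridge}
\hat\alpha(z)=1-\frac1L\tr\{S(S+z)^{-1}\},\qquad
\hat\kappa(z)=\frac{z}{\hat\alpha(z)},\qquad
\hat F(z)=\hat\alpha(z)\,v\T(S+z)^{-1}v .
\end{equation}
The factor $\hat\alpha$ is the degrees-of-freedom correction from generalized cross-validation, and $\hat F(z)$ estimates $F(\hat\kappa(z))$. The procedure has three steps.
\begin{enumerate}
\item Let $t$ be the smallest power of two that is at least $\max(1,8\tr S/L)$, and let $d=\lceil(\log L)/40\rceil$.
\item For $i=1,\dots,d$, put $z_i=t(1+i/d)$, $\kappa_i=\hat\kappa(z_i)$ and $s_i=\sqrt{1+\kappa_i}$. Compute
\begin{equation}\label{eq:coef}
\Pi=\prod_{i=1}^d\frac{s_i+1}{s_i-1},\qquad
\hat\varepsilon=\frac{2}{\Pi+\Pi^{-1}},\qquad
a_i=\frac{2\hat\varepsilon s_i^2}{\kappa_i}\prod_{j\ne i}\frac{s_j+s_i}{s_j-s_i}.
\end{equation}
\item Return $\hat N=\sum_{i=1}^da_i\hat F(z_i)$.
\end{enumerate}
Finally, $\hat\rho^2$ is $1-\hat N_K/\hat N_{K+1}$ truncated to $[0,1]$, and is zero if the ratio is undefined.

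\begin{theorem}[Relative accuracy without a condition number]\label{thm:est}
Let $L\ge L_0$. In any dimension, for every $\Omega\succeq I$ and $v\neq0$, with probability at least $1-Ce^{-\sqrt L/2}$,
\[
\Big|\frac{\hat N}{N}-1\Big|\le\hat\varepsilon+CL^{-1/8}
\qquad\text{and}\qquad
\hat\varepsilon\le2L^{-1/(230\sqrt{1+\tau_\Omega})}.
\]
\end{theorem}

If both effective sample sizes have relative error at most $\delta$, then
\begin{equation}\label{eq:ratio}
|\hat\rho^2-\rho^2|\le4\delta .
\end{equation}
Indeed, $N_K/N_{K+1}\le1$ gives the bound $2\delta/(1-\delta)$ for $\delta\le1/2$, and the claim is trivial otherwise.

\begin{remark}[A confidence interval]
Let $\hat\varepsilon_{\max}$ be the larger of the two values of $\hat\varepsilon$. By Theorem~\ref{thm:est} and \eqref{eq:ratio}, the interval $\hat\rho^2\pm4(\hat\varepsilon_{\max}+L^{-1/9})$ has coverage tending to one as $L\to\infty$, uniformly over all $K$, $n$ and $\Gamma$. Its validity needs no bound on the shifts.
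\end{remark}

\section{Discussion}\label{sec:disc}

A table of covariate means can value a dataset against more sources than it has rows, by a factor of order $\log^2K$ and no more. The gain comes from the known sampling noise. The lower bound shows that any larger gain must come from further assumptions on how the sources are related.

Three limitations remain. First, the constants in the exponents of Theorem~\ref{thm:main} do not match. The tuning in Section~\ref{sec:est} was chosen for short proofs and is far too conservative for realistic $L$, and we have not evaluated the estimator numerically. Second, under positive optimal weights we locate the threshold only between $K/\log^3K$ and $K/\log^2K$. Third, we take $m\to\infty$ first and treat the covariates as whitened. Allowing $K$ and $L$ to be comparable to $m$ would need a different analysis.

\section*{Appendix}
\appendix

\section{Details of main results}

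The four lemmas used here are stated and proved in Appendix~\ref{app:support}.

\subsection{Proof of Theorem~\ref{thm:est}}

\begin{proof}
Let $g_1,\dots,g_L$ be the eigenvalues of $ZZ\T/L$. Their average is $\hat\tau=\tr S/L$. By \eqref{eq:ridge}, $\hat\kappa(z)$ is the harmonic mean of the numbers $g_j+z$. Hence
\[
z\le\hat\kappa(z)\le z+\hat\tau,\qquad
\hat\kappa'(z)=\frac{L^{-1}\sum_j(g_j+z)^{-2}}{\{L^{-1}\sum_j(g_j+z)^{-1}\}^2}\ge1 .
\]
It follows that $\kappa_i\ge t\ge1$, $s_i^2\le4t$ and $|\kappa_i-\kappa_j|\ge t|i-j|/d$. Therefore
\[
\Big|\frac{s_j+s_i}{s_j-s_i}\Big|=\frac{(s_j+s_i)^2}{|\kappa_j-\kappa_i|}\le\frac{16d}{|i-j|}.
\]
Using $\hat\varepsilon\le1$ and $s_i^2/\kappa_i\le2$, we get
\begin{equation}\label{eq:asum}
\sum_{i=1}^d|a_i|\le4\sum_{i=1}^d\frac{(16d)^{d-1}}{(i-1)!\,(d-i)!}=\frac{4(32d)^{d-1}}{(d-1)!}\le(32e)^d\le CL^{1/8}.
\end{equation}
Also $\log\Pi\ge\sum_i2/s_i\ge d/\sqrt t$, so $\hat\varepsilon\le2e^{-d/\sqrt t}$.

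The ratio $\hat\tau/\tau_\Omega$ is a convex combination of $\chi^2_L/L$ variables. By Jensen's inequality and the Chernoff bound, it lies in $[1/2,2]$ except with probability $2e^{-cL}$. On this event $t$ takes one of at most three deterministic values, each in $[4\tau_\Omega,\,32(1+\tau_\Omega)]$. This gives the stated bound on $\hat\varepsilon$.

Apply Lemma~\ref{lem:ridge} to the at most $3d$ possible penalties. With total failure probability at most $Ce^{-\sqrt L/2}$,
\[
|\hat F(z_i)-F(\kappa_i)|\le CL^{-1/4}F(\kappa_i)\le CL^{-1/4}N\qquad\text{for all }i.
\]
All eigenvalues of $\Omega$ are at least one, so Lemma~\ref{lem:extra} and the spectral theorem give $|\sum_ia_iF(\kappa_i)-N|\le\hat\varepsilon N$. Together with \eqref{eq:asum}, these bounds prove the theorem.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}\label{app:main}

\begin{proof}
For both $\Omega_{[K]}$ and $\Omega_{[K+1]}$ we have $\tau_\Omega\le2\tau$, and $\tau\ge8$. The upper bound follows from Theorem~\ref{thm:est} and \eqref{eq:ratio}. We turn to the lower bounds. Put $\Lambda_0=165^2$, and first suppose $\tau\ge32\Lambda_0$.

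\emph{Two priors.} Let
\[
p=4L,\qquad d=\lceil10\log L\rceil,\qquad\Lambda=\min(\tau/32,\ \log^3L).
\]
For $L\ge L_0$ we have $\Lambda\ge\Lambda_0$. Take $\mu_\pm$, $m_\pm$ and $\varepsilon$ from Lemma~\ref{lem:match}, and let $A=A_\pm$ be the random $p\times p$ matrices of Lemma~\ref{lem:hide}. By that lemma, the two laws of $L$ draws from $\mathcal N(0,A)$ are within total variation distance $2L(2/3)^{d/2}\le2/L$.

Set $n_1=\dots=n_K=1$. Split sources $2,\dots,K$ into groups $G_1,\dots,G_p$, each of size at least $\lfloor(K-1)/p\rfloor\ge K/(2p)$. Let $Q$ have the orthonormal columns $\one_{G_i}/\sqrt{|G_i|}$. Put $\Gamma=QAQ\T$ on these sources and zero elsewhere, so that the candidate is a target sample. Then
\[
\Gamma_{kk}\le\|A\|\cdot2p/K\le8\Lambda L/K\le B/4,
\]
so every design effect is at most $B$. The shift parts and the noisy table are obtained from the $\mathcal N(0,A)$ draws by multiplying by $Q$ and adding independent noise. Their joint laws under the two priors are therefore also within $2/L$.

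\emph{Effective sample sizes.} Let $u_i=\sqrt{|G_i|/(K-1)}$. Then $|u|=1$ and $\one=\sqrt{K-1}\,Qu$, so
\[
N_K=1+(K-1)H,\qquad H=u\T(I+A)^{-1}u .
\]
Here $H=\sum_{i\le p}\omega_i^2/\lambda_i$, with $\omega$ uniform on the unit sphere and independent of the eigenvalues $\lambda_i$ of $I+A$. Its mean is
\[
h_\pm=\tfrac12(m_\pm+1/\Lambda)\ge\log^{-3}L .
\]
Given the $\lambda_i$, its variance is $2/(p+2)$ times the empirical variance of the numbers $1/\lambda_i\in(0,1]$. Its conditional mean is an average of $p$ independent variables in $(0,1]$. Thus $\mathrm{Var}(H)\le1/L$. By Chebyshev's inequality, $|H-h_\pm|\le L^{-1/3}$ except with probability $L^{-1/3}$. On that event,
\begin{equation}\label{eq:conc}
H=h_\pm\{1+O(L^{-1/4})\},\qquad N_K=(K-1)h_\pm\{1+O(L^{-1/4})\}.
\end{equation}
Since $m_-\ge1/\Lambda$, Lemma~\ref{lem:match} gives
\begin{equation}\label{eq:eta}
\eta^2:=\frac{h_+}{h_-}=1+\frac{m_+-m_-}{m_-+1/\Lambda}\ge1+\frac{m_+-m_-}{2m_-}=\frac1{1-\varepsilon}.
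\end{equation}

\emph{Separation of the DUC.} Choose $n_{K+1}=(K-1)\sqrt{h_+h_-}$. As $N_{K+1}=N_K+n_{K+1}$, equation \eqref{eq:conc} shows that $\rho^2$ is within $O(L^{-1/4})$ in mean of $1/(1+\eta)$ under the prior $+$, and of $\eta/(1+\eta)$ under the prior $-$. The distances of any estimate from these two numbers sum to at least their difference. Integrating against the common part of the two data laws gives
\begin{equation}\label{eq:lecam}
\M\ge\frac12\cdot\frac{\eta-1}{\eta+1}-CL^{-1/4}\ge\frac\varepsilon8-CL^{-1/4}.
\end{equation}
Now $\varepsilon\ge e^{-3d/\sqrt\Lambda}\ge L^{-33/\sqrt\Lambda}\ge L^{-1/5}$, so $\M\ge\varepsilon/16$ for $L\ge L_0$. If $\Lambda=\tau/32$, then $\varepsilon\ge L^{-190/\sqrt\tau}$. If $\Lambda=\log^3L$, then $\varepsilon\ge1/2$. Either case gives the lower bound.

If $L\to\infty$ and $\tau/\log^2L\to\infty$, then $d/\sqrt\Lambda\to0$. Hence $\varepsilon\to1$ and $\eta\to\infty$, and \eqref{eq:lecam} gives $\M\to1/2$.

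\emph{Bounded $\tau$.} If $\tau<32\Lambda_0$, it suffices to prove $\M\ge cL^{-1/2}$. Take $n_1=\dots=n_K=1$ and a target sample of size $K$ as the candidate. On sources $2,\dots,K$ let $\Gamma=g\one\one\T/(K-1)$, with $g\in\{1,1+L^{-1/2}\}$. Then $N_K=1+(K-1)/(1+g)$, so the two DUCs differ by at least $cL^{-1/2}$. The Kullback--Leibler divergence between the laws of the shift parts is at most $1/4$. Pinsker's inequality and the same two-point argument finish the proof.
\end{proof}

\subsection{Proofs of Corollary~\ref{cor:threshold} and Theorem~\ref{thm:rank}}

\begin{proof}[Proof of Corollary~\ref{cor:threshold}]
If $L\log^2K/K\to\infty$, then $\log L\ge\frac12\log K$ eventually, and so $(\log L)/\sqrt{1+2\tau}\to\infty$. Theorem~\ref{thm:est} and \eqref{eq:ratio} give $\M\to0$.

Otherwise $L\le C_1K/\log^2K$ along a subsequence, for some $C_1$. Since $\M$ is nonincreasing in $L$, we may take $L=\lceil C_1K/\log^2K\rceil$. Theorem~\ref{thm:main} then bounds $\M$ away from zero. If $L\log^2K/K\to0$, replace $L$ by $\max(L,\lceil\sqrt K\rceil)$ and use the second claim of Theorem~\ref{thm:main}.
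\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:rank}]
Part (a) follows from Theorem~\ref{thm:est}, \eqref{eq:ratio} and a union bound over the candidates.

For (b) we may again assume $L\ge\sqrt K$. Use the priors of Appendix~\ref{app:main}, for which now $\eta\to\infty$, and put $\sigma^{-2}=(K-1)\sqrt{h_+h_-}$. In each row, draw an independent standard Gaussian $\zeta$ and add $\sigma\zeta$ to the shift parts of sources $2,\dots,K$. The first candidate has sample size one and shift part $-a\zeta$, where $a=K^{1/4}$. The second is a target sample of size $n'=1/(\sigma^2\sqrt\eta)$.

These changes add at most $\Lambda+\sqrt K=o(K)$ to the trace, so both candidates remain in $\mathcal C(K,B)$. They are the same under both priors, so the data laws remain within $2/L$.

The added shift affects a combination of sources $2,\dots,K$ only through its total weight. These sources therefore act as one source with variance $V=\sigma^2+1/\{(K-1)H\}$. We have $V\le2\Lambda/(K-1)\to0$ and $N_K=1+1/V$. By \eqref{eq:conc},
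\[
V/\sigma^2=1+\eta^{\mp1}\{1+o_P(1)\}\qquad\text{under the prior }\pm .
\]
For the first candidate, inverting a $2\times2$ covariance matrix gives
\[
N_{K+1}=1+\frac{V+2\sigma a+1+a^2}{V+a^2(V-\sigma^2)},\qquad\text{so}\qquad\rho^2=\sigma^2/V+o_P(1).
\]
This tends to one under $+$ and to zero under $-$. The second candidate has $\rho^2=n'/(N_K+n')$. Since $n'V\to0$ under $+$ and $n'V\to\infty$ under $-$, its limits are reversed. A selection rule is thus a test between the priors, and its two error probabilities sum to at least $1-o(1)$.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:weights}}

\begin{proof}
Let the candidate be unshifted. In $\mathbb R^K$ let $u=(0,1,\dots,1)/\sqrt{K-1}$, and let $P$ project onto the $(K-2)$-dimensional space orthogonal to $u$ and to the first coordinate vector. Draw $\omega$ uniformly from the unit sphere of this space. Let the shift parts be $y_\ell+(\omega\T y_\ell)u$, with $y_\ell\sim\mathcal N(0,(B-1)P)$. Then $\tr\Gamma=(B-1)(K-1)$. For $\beta\T\one=1$,
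\[
\beta\T\Omega_{[K]}\beta=\beta_1^2+s^2+|P\beta|^2+(B-1)|P\beta+s\omega|^2,\qquad s=\frac{1-\beta_1}{\sqrt{K-1}}.
\]
The choice $\beta_1=0$, $P\beta=-(1-1/B)s\omega$ has risk $(2-1/B)/(K-1)$.

Reveal the shift parts to the analyst, and let $\omega_\perp$ be the component of $\omega$ orthogonal to $y_1,\dots,y_L$. Given the data, $\omega_\perp$ has known length and a symmetric law. With $h=1+(B-1)|\omega_\perp|^2\le B$, the conditional expected risk of any weights is therefore at least
\[
\min_{\beta_1}\Big\{\beta_1^2+\frac{h(1-\beta_1)^2}{K-1}\Big\}=\frac{h}{K-1+h}\ge\frac h{K-1+B}.
\]
Finally, $Eh=B-(B-1)L/(K-2)\to B$. Dividing by $(2-1/B)/(K-1)$ proves the claim.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:positive}}

\begin{proof}
Use the construction of Appendix~\ref{app:main} with $\Lambda=d^2$. For large $L$ we have $\varepsilon\in[1/4,1/3]$ and $h_+/h_-\le m_+/m_-\le2$. The estimate for $H$ in \eqref{eq:conc} and inequality \eqref{eq:eta} still hold. Define
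\[
T=t_1uu\T+t_2(I-uu\T),\qquad t_1^2=4h_+,\qquad t_2^2=C_2\log L,
\]
for a large absolute constant $C_2$. On sources $2,\dots,K$ take
\[
\Omega=I-QQ\T+QT(I+A)TQ\T .
\]
The table is again a fixed randomization of the $\mathcal N(0,A)$ draws, so its two laws are within $2/L$. We check that the instance lies in the restricted class with probability $1-o(1)$.

The norm of a positive semidefinite block matrix is at most the sum of the norms of its diagonal blocks. On the event in \eqref{eq:conc}, this gives $\|\{T(I+A)T\}^{-1}\|\le H/t_1^2+1/t_2^2\le1$, so $\Omega\succeq I$. Each design effect is at most $1+8t_2^2\Lambda L/K$, which is at most $B$ if the constant $c$ in the hypothesis is small.

Write $(I+A)^{-1}u=Hu+w$ with $w\perp u$. Then $|w|^2\le u\T(I+A)^{-2}u\le H$. The optimal weights are proportional to $\Omega_{[K]}^{-1}\one$. The first is positive, and the others form a positive multiple of
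\[
Q\Big(u+\frac{t_1}{t_2H}\,w\Big),\qquad\text{where}\qquad\frac{t_1|w|}{t_2H}\le\frac{t_1}{t_2\sqrt H}\le\frac3{t_2}.
\]
The law of $w$ is invariant under rotations fixing $u$. By the spherical cap bound, $\max_i|w_i|\le C|w|\sqrt{(\log L)/p}$ with probability $1-o(1)$. Since $u_i\ge(2p)^{-1/2}$, all weights are positive when $C_2$ is large. The candidate is a target sample, independent of the other columns, so $\beta'=\beta^*$.

Now $N_K=1+(K-1)H/t_1^2$. Take $n_{K+1}=(K-1)\sqrt{h_+h_-}/t_1^2$ and condition both priors on the events above, which changes the data laws by $o(1)$. The argument for \eqref{eq:lecam} gives a minimax error of at least $\varepsilon/8-o(1)\ge1/32-o(1)$.
\end{proof}

\section{Proofs of supporting results}\label{app:support}

\subsection{The ridge path}

We use three standard facts about a matrix $\Xi$ with $L$ rows and independent standard Gaussian entries. Here $x>0$.
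\begin{enumerate}
\item[(G1)] If $\Xi$ has $k\le L$ columns, its least singular value is at least $\sqrt L-\sqrt k-x$ with probability at least $1-e^{-x^2/2}$ \citep{DS01}.
\item[(G2)] For a fixed matrix $M$, $\|\Xi M\|\le(\sqrt L+x)\|M\|+|M|$ with probability at least $1-e^{-x^2/2}$. This is Chevet's inequality \citep{Gordon85} together with Gaussian concentration.
\item[(G3)] For smooth $g$ and $k\ge2$, $\|g(\Xi)-Eg(\Xi)\|_{L^k}\le C\sqrt k\,\big\||\nabla g(\Xi)|\big\|_{L^k}$ \citep{Pisier86}.
\end{enumerate}

\begin{lemma}[Ridge fits estimate $F$]\label{lem:ridge}
Let $L\ge L_0$ and fix $z\ge4\tau_\Omega$. With probability at least $1-2e^{-\sqrt L}$,
\[
|\hat F(z)/F(\hat\kappa(z))-1|\le CL^{-1/4}.
\]
\end{lemma}

\begin{proof}
Write $Z=\Xi\Omega^{1/2}$, $R=(S+z)^{-1}$, $f=v\T Rv$, $F=F(z)$ and $\hat\alpha=\hat\alpha(z)$. Let $\Delta$ be the least number with $\Omega+z\preceq\Delta(S+z)$. Then
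\begin{equation}\label{eq:Delta}
f\le\Delta F,\qquad R\Omega R\preceq\Delta R,\qquad RSR\preceq R .
\end{equation}

\emph{Moments of $\Delta$.} Always $\Delta\le1+\|\Omega\|/z\le1+L/4$. Let $P$ project onto the eigenvectors of $\Omega$ with eigenvalue above $z$. Its rank is at most $\tr\Omega/z\le L/4$. By (G1) and (G2), with probability at least $1-2e^{-L/32}$,
\[
|ZP\beta|\ge\tfrac14\sqrt L\,|\Omega^{1/2}P\beta|\ \text{ for all }\beta,\qquad\|Z(I-P)\|\le2\sqrt{Lz}.
\]
On this event,
\[
|\Omega^{1/2}P\beta|^2\le16\big(|Z\beta|/\sqrt L+2\sqrt z\,|\beta|\big)^2\le80\,\beta\T(S+z)\beta .
\]
Also $|\Omega^{1/2}(I-P)\beta|^2\le z|\beta|^2$, so $\Delta\le82$. It follows that $\|\Delta\|_{L^k}\le C$ for all $k\le2\sqrt L$.

\emph{Fluctuations.} Differentiate with respect to $\Xi$ and use \eqref{eq:Delta} and $\mathrm{rank}(S)\le L$:
\[
|\nabla f|^2=\frac4L(v\T RSRv)(v\T R\Omega Rv)\le\frac{4\Delta^3F^2}{L},\qquad
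|\nabla\hat\alpha|^2=\frac{4z^2}{L^3}\tr(SR^2\Omega R^2)\le\frac{4\Delta}{L^2}.
\]
Put $\alpha=E\hat\alpha$. By (G3) with $k=\sqrt L$,
\begin{equation}\label{eq:fluct}
\|f-Ef\|_{L^k}\le CL^{-1/4}F,\qquad\|\hat\alpha-\alpha\|_{L^k}\le CL^{-3/4}.
\end{equation}

\emph{The mean.} Since $\tr(SR)\le\tr S/z$, we have $\alpha\in[3/4,1]$. Let $w=(\alpha\Omega+z)^{-1}v$. Then $F\le v\T w\le4F/3$ and $w\T\Omega w\le2F$. The derivative of $v\T RZ_\ell$ with respect to the row $Z_\ell$, in direction $y$, is
\[
v\T Ry-\tfrac1L(v\T Ry)(Z_\ell\T RZ_\ell)-\tfrac1L(v\T RZ_\ell)(Z_\ell\T Ry).
\]
Apply Gaussian integration by parts, with $y=\Omega w$, to each term of $v\T RSw=L^{-1}\sum_\ell(v\T RZ_\ell)(Z_\ell\T w)$. This gives
\[
E[v\T RSw]=E[\hat\alpha\,v\T R\Omega w]-L^{-1}E[v\T RSR\Omega w].
\]
Substituting $RS=I-zR$ and $(\alpha\Omega+z)w=v$,
\[
v\T w-Ef=E[(\hat\alpha-\alpha)\,v\T R\Omega w]-L^{-1}E[v\T RSR\Omega w].
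\]
By Cauchy--Schwarz and \eqref{eq:Delta}, both $|v\T R\Omega w|$ and $|v\T RSR\Omega w|$ are at most $\sqrt2\,\Delta F$. Hence $|Ef-v\T w|\le CL^{-3/4}F$.

\emph{Conclusion.} By Markov's inequality and \eqref{eq:fluct}, with probability at least $1-2e^{-\sqrt L}$ both $f/(v\T w)$ and $\hat\alpha/\alpha$ are $1+O(L^{-1/4})$. Replacing $\alpha$ by $\hat\alpha$ changes $v\T(\alpha\Omega+z)^{-1}v$ by a factor between $1$ and $\alpha/\hat\alpha$. Since $\hat F(z)=\hat\alpha f$ and $F(\hat\kappa(z))=\hat\alpha\,v\T(\hat\alpha\Omega+z)^{-1}v$, the lemma follows.
\end{proof}

\subsection{Extrapolation to zero penalty}

\begin{lemma}[Relative approximation of $1/\lambda$]\label{lem:extra}
For distinct positive $\kappa_1,\dots,\kappa_d$, the quantities in \eqref{eq:coef} satisfy
\[
\Big|\sum_{i=1}^d\frac{a_i}{\lambda+\kappa_i}-\frac1\lambda\Big|\le\frac{\hat\varepsilon}\lambda\qquad\text{for all }\lambda\ge1 .
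\]
\end{lemma}

\begin{proof}
Let $b(s)=\prod_i(s_i+s)/(s_i-s)$. The function $\frac12\hat\varepsilon\{b(s)+b(-s)\}$ is even, so it is a rational function $r$ of $\lambda=1-s^2$. We have $r(0)=1$, because $b(1)=\Pi$. For $\lambda\ge1$, $s$ is imaginary and $|b(\pm s)|=1$, so $|r(\lambda)|\le\hat\varepsilon$.

Since $(s_i+s)/(s_i-s)=(s_i+s)^2/(\lambda+\kappa_i)$, the poles of $r$ are simple and lie at $-\kappa_i$, with residues $a_i\kappa_i$. The function $\{1-r(\lambda)\}/\lambda$ is regular at zero and vanishes at infinity. Its partial fraction expansion is therefore $\sum_ia_i/(\lambda+\kappa_i)$.
\end{proof}

\subsection{Indistinguishable spectra}

\begin{lemma}[Matching moments]\label{lem:match}
Let $\Lambda>1$, $d\ge1$ and $\varepsilon=1/\cosh\{2d\,\mathrm{artanh}(\Lambda^{-1/2})\}$. There are probability measures $\mu_\pm$ on $[1,\Lambda]$ whose moments of order below $d$ agree and for which $m_\pm=\int\lambda^{-1}d\mu_\pm$ satisfy $m_+/m_-=(1+\varepsilon)/(1-\varepsilon)$.
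\end{lemma}

\begin{proof}
Let $r(\lambda)=\varepsilon\,T_d\big(\frac{\Lambda+1-2\lambda}{\Lambda-1}\big)$, where $T_d$ is the Chebyshev polynomial. Then $r(0)=1$, and $r$ alternates between $\pm\varepsilon$ at $d+1$ points $x_0<\dots<x_d$ of $[1,\Lambda]$. The signed measure with masses $1/\prod_{j\ne i}(x_i-x_j)$ at $x_i$ has alternating signs and annihilates polynomials of degree below $d$. Let $\mu_\pm$ be its normalized positive and negative parts, labelled so that $r=\pm\varepsilon$ on the support of $\mu_\pm$. The polynomial $\{1-r(\lambda)\}/\lambda$ has degree $d-1$. Integrating it against both measures gives $(1-\varepsilon)m_+=(1+\varepsilon)m_-$.
\end{proof}

\begin{lemma}[Hiding a spectrum]\label{lem:hide}
Let $L\ge8$ and $d\le L/2$, and let $\mu_\pm$ be probability measures on $[1,\Lambda]$ whose moments of order below $d$ agree. Draw $\lambda_1,\dots,\lambda_{2L}$ i.i.d.\ from $\mu_\pm$, put $\lambda_{2L+1}=\dots=\lambda_{4L}=\Lambda$, and let
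\[
A_\pm=U\,\mathrm{Diag}(\lambda_1-1,\dots,\lambda_{4L}-1)\,U\T,
\]
where $U$ is an independent Haar orthogonal matrix. Given $A_\pm$, let $Y_\pm$ have $L$ independent $\mathcal N(0,A_\pm)$ rows. Then the laws of $Y_+$ and $Y_-$ are within total variation distance $2L(2/3)^{d/2}$.
\end{lemma}

\begin{proof}
\emph{Reduction to one eigenvalue.} The law of $Y=Y_\pm$ is invariant under right multiplication by orthogonal matrices. By polar decomposition, $Y$ has the law of $(YY\T)^{1/2}O$, where $O$ is independent and uniform among $L\times4L$ matrices with orthonormal rows. It thus suffices to compare the Gram matrices
\[
YY\T=\sum_{i\le2L}(\lambda_i-1)\xi_i\xi_i\T+(\Lambda-1)\sum_{i>2L}\xi_i\xi_i\T,\qquad\xi_i\overset{\text{i.i.d.}}{\sim}\mathcal N(0,I_L).
\]
The summands are independent. Change the law of $\lambda_i$ from $\mu_+$ to $\mu_-$ for one $i\le2L$ at a time. Adding a common independent matrix cannot increase total variation, so in each step we may drop the other terms of the first sum.

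After division by $\Lambda-1$, what remains is the Gram matrix of $L$ draws from $\mathcal N(0,I_{2L+1}-\theta\omega\omega\T)$, where $\theta=(\Lambda-\lambda_i)/(\Lambda-1)\in[0,1]$. Its law does not depend on the unit vector $\omega$, so we may take $\omega$ uniform on the sphere. Let $\mathbb P_\pm$ be the law of these $L$ draws, averaged over $\omega$ and $\theta$. It remains to show that $\mathrm{TV}(\mathbb P_+,\mathbb P_-)\le(2/3)^{d/2}$.

\emph{One eigenvalue.} The moments of $\theta$ of order below $d$ agree under the two laws. We may assume $\theta$ is bounded away from one. Otherwise multiply it by a constant increasing to one, and use that total variation is lower semicontinuous under weak convergence.

Let $\mathcal L_{\theta,\omega}$ be the likelihood ratio of the $L$ draws against standard Gaussians, and let $E_0$ denote expectation under the latter. A Gaussian integral gives
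\[
E_0[\mathcal L_{\theta,\omega}\mathcal L_{\theta',\omega'}]=\{1-\theta\theta'(\omega\T\omega')^2\}^{-L/2}.
\]
Write $(x)_j=x(x+1)\cdots(x+j-1)$. For independent uniform unit vectors, $E(\omega\T\omega')^{2j}=(\frac12)_j/(L+\frac12)_j$. Expanding the power series, the likelihood ratios $\mathcal L_\pm$ of $\mathbb P_\pm$ satisfy
\[
E_0(\mathcal L_+-\mathcal L_-)^2=\sum_{j\ge0}\frac{(L/2)_j\,(\frac12)_j}{j!\,(L+\frac12)_j}\big(E_+\theta^j-E_-\theta^j\big)^2\le\sum_{j\ge d}q_j,\qquad q_j=\frac{(L/2)_j}{(L)_j}.
\]
The identity $(L/2-1)q_j=(L+j-1)q_j-(L+j)q_{j+1}$ telescopes, and $q_d\le(2/3)^d$ because $d\le L/2$. Hence
\[
\sum_{j\ge d}q_j\le\frac{L+d-1}{L/2-1}\,q_d\le4(2/3)^d .
\]
By Cauchy--Schwarz, $\mathrm{TV}(\mathbb P_+,\mathbb P_-)=\frac12E_0|\mathcal L_+-\mathcal L_-|\le(2/3)^{d/2}$. Summing over the $2L$ steps proves the lemma.
\end{proof}

\end{document}
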